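\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{N}_{\Psi}(\Omega)}
\newcommand{\HHp}{\mathcal{N}_{\Psi}^{\otimes p}(\Omega)}
\newcommand{\LL}{L_2(\Omega)}

\begin{document}
\title{An Elementary Proof of the Convergence Rate of Reduced Rank Multivariate Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank multivariate kernel ridge regression estimates a vector-valued function by penalized least squares under a rank constraint. Its $L_2$ convergence rate was derived by \cite{wang2020} from entropy bounds for low rank function classes, chaining and peeling. In this paper, we obtain the rate from a nearest point property, a variance calculation and a local inequality for Sobolev functions. The only concentration inequalities used are binomial tail bounds, and the errors need only a finite variance. The original statement is false when the norm of the underlying function grows too fast. We locate the threshold, and prove the rate up to and including it.
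\end{abstract}

\section{Introduction}

When several responses are driven by a few common factors, it is natural to fit them jointly under a rank constraint. For linear models, this is the reduced rank regression of \cite{izenman1975}, whose prediction error in high dimensions is studied by \cite{bunea2011}. A kernel version is introduced by \cite{mukherjee2011}, who also show that it is a projection of the ordinary ridge estimator.

For Mat\'ern kernels, Theorem 2 of \cite{wang2020} gives a convergence rate for this estimator, in which the number of responses, the rank and the norm of the underlying function may all grow. The proof bounds the entropy of a class of low rank functions, controls a weighted empirical process by chaining and peeling, solves the resulting inequality in four cases, and ends with a uniform convergence theorem for empirical norms.

Later work uses integral operators. For example, \cite{brogat2022} and \cite{kostic2023} analyze reduced rank estimators under different assumptions, while \cite{li2024} extend the results of \cite{fischer2020} to vector-valued ridge regression without a rank constraint. For Sobolev spaces, this approach relies on eigenvalue estimates, embeddings of interpolation spaces and Bernstein inequalities for operators. We are not aware of a second proof of the theorem of \cite{wang2020}.

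In this work, we give a proof that needs neither empirical processes nor random operators. In the norm defined by the objective function, the reduced rank estimator is a feasible point nearest to the ridge estimator, so its error is at most twice the ridge error. A single local inequality then bounds the variance of the ridge estimator and compares this norm with the $L_2$ norm. These steps suffice whenever the asserted squared error per response is at most $(\log n)^{-2}$, which includes all the examples of \cite{wang2020}. One more lemma covers every case in which this quantity is bounded. When it is unbounded, we show that no estimator has the asserted rate.

Several ingredients have precedents. Our local inequality is a sampling inequality of the kind found in \cite{utreras1988}, \cite{narcowich2005} and \cite{arcangeli2007}; see \cite{sanz2026} for a recent use in univariate Mat\'ern regression with quasi-uniform designs. The variance is expressed through an empirical form of the effective dimension \citep{caponnetto2007}. In the last lemma, we adapt the scale to the local gaps in the design, as \cite{krieg2022} do for noiseless recovery, and use a replacement argument in the spirit of \cite{bousquet2002}. We prove the versions that we need.

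\section{Background and methodology}\label{secBackground}
In this section, we fix the function space and define the two estimators to be compared.

\subsection{Univariate kernel ridge regression}
Let $\Omega\subset\RR^d$ be a compact convex set with nonempty interior. Let $\Psi$ be the Mat\'ern kernel whose Fourier transform is proportional to $(1+\|\omega\|_2^2)^{-\nu}$, where $\nu>d/2$. Its reproducing kernel Hilbert space on $\RR^d$ is the Sobolev space $H^\nu(\RR^d)$, up to a constant factor in the norm. The space $\HH$ consists of the restrictions of these functions to $\Omega$, and its norm $\|g\|$ is the least norm of an extension \citep[Chapter 10]{wendland2004}. We identify $g$ with its extension of least norm, which depends linearly on $g$. Given data $(x_j,y_j)$, $j=1,\ldots,n$, the univariate kernel ridge regression minimizes
\[
\frac1n\sum_{j=1}^n(y_j-g(x_j))^2+\lambda\|g\|^2
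\]
over $g\in\HH$.

\subsection{Reduced rank multivariate kernel ridge regression}
Write $\HHp$ for the space of functions $G=(g_1,\ldots,g_p)^T$ with components in $\HH$. All norms and seminorms are extended to $G$ by adding squares, so that, for instance, $\|G\|^2=\sum_k\|g_k\|^2$. The rank of $G$ is the dimension of ${\rm span}\{g_1,\ldots,g_p\}$. It equals the dimension of ${\rm span}\{G(x):x\in\Omega\}\subset\RR^p$.

The observations are
\[
Y_j=F(x_j)+\epsilon_j\in\RR^p,\qquad j=1,\ldots,n,
\]
where $F\in\HHp$ has rank $r\ge1$. The reduced rank estimator $\hat F$ is any solution to
\begin{equation}\label{model}
\min_{G\in\HHp}\ \frac1{pn}\sum_{j=1}^n\|Y_j-G(x_j)\|_2^2+\lambda_1\|G\|^2,\qquad\mbox{s.t. }{\rm rank}(G)\le r_1.
\end{equation}
We denote by $\tilde F$ the solution without the constraint. It is obtained by applying the univariate method to each response with $\lambda=p\lambda_1$.

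\section{Theoretical properties}\label{secTheory}
In this section, we state the convergence rate and determine its range of validity. The quantities $p$, $r$, $r_1$ and $F$ may vary with $n$. We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants.

\begin{assumption}\label{assum}
The points $x_j$ are drawn independently from a fixed distribution $\mu$ on $\Omega$, whose density is bounded above and away from zero. The components $\epsilon_{jk}$ of the errors are independent of each other and of the points, with mean zero and variance at most a constant $\sigma^2$.
\end{assumption}

\cite{wang2020} require sub-Gaussian errors. Their statement does not specify the design, but their proof (through their Lemma B.2) and their simulations use independent uniform points. Thus, Assumption \ref{assum} contains their setting. Define
\[
\rho=\left(\frac{\|F\|^2}{p}\right)^{\frac{d}{2\nu+d}}n^{-\frac{2\nu}{2\nu+d}},
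\]
which will be the squared error per response.

\begin{theorem}\label{mainthm}
Let Assumption \ref{assum} hold, and let $r_1\ge r$ and $\rho=O(1)$. If
\[
\lambda_1\asymp n^{-\frac{2\nu}{2\nu+d}}p^{-\frac{d}{2\nu+d}}\|F\|^{-\frac{4\nu}{2\nu+d}},
\]
then $\|F-\hat F\|_{\LL}^2=O_P(p\rho)$. In particular,
\begin{equation}\label{rate}
\|F-\hat F\|_{\LL}^2=O_P\left(Sn^{-\frac{2\nu}{2\nu+d}}\right),\qquad
S=\max\left\{p^{\frac{2\nu}{2\nu+d}}\|F\|^{\frac{2d}{2\nu+d}},\,r_1\right\}.
\end{equation}
\end{theorem}

The tuning parameter and the rate \eqref{rate} are those of Theorem 2 of \cite{wang2020}. Their growth condition, which in our notation reads $r_1^{d/(2\nu)}n\rho/p\to\infty$, is not needed. On the other hand, they do not assume $\rho=O(1)$, that is, $\|F\|^2=O(pn^{2\nu/d})$. The next proposition shows that this condition excludes only parameter sequences for which their statement is false. It is a form of a classical lower bound for recovery from function values \citep{mathe1991}, and is proved in Appendix \ref{pflower}.

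\begin{proposition}\label{proplower}
Under Assumption \ref{assum}, there is a constant $c>0$ with the following property. For all $n$, $p$, $b>0$ and every estimator $\check F$, there exists $F$ of rank one with $\|F\|=b$ such that
\[
P\left(\|F-\check F\|_{\LL}^2\ge c\,b^2n^{-2\nu/d}\right)\ge1/4.
\]
\end{proposition}

Examples \ref{eg1} and \ref{eg2} illustrate the two sides of the threshold.

\begin{example}\label{eg1}
If $\|F\|^2\asymp s_0\le p$, as when $s_0$ components have norms of order one and the others vanish, then $\rho=O(n^{-2\nu/(2\nu+d)})$. Theorem \ref{mainthm} gives the rate $(p/n)^{2\nu/(2\nu+d)}s_0^{d/(2\nu+d)}$. The choices $s_0=p$, $s_0=p=1$ and $s_0=o(p)$ recover the three theoretical examples of \cite{wang2020}.
\end{example}

\begin{example}\label{eg2}
Prescribe any sequences $p$, $r_1\le p$ and $b=\|F\|$ for which $\rho$ is unbounded. Whenever $\rho\ge1$, the rate in \eqref{rate} equals $p\rho$, whereas $b^2n^{-2\nu/d}=p\rho\cdot\rho^{2\nu/d}$. By Proposition \ref{proplower}, \eqref{rate} fails for some sequence of functions with these norms. For instance, $p=r_1=1$ and $b=n^{2\nu/d}$ give a counterexample that meets all the conditions stated by \cite{wang2020}.
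\end{example}

\section{Discussion}
We have derived the convergence rate of the reduced rank estimator by comparing it with the ridge estimator. The comparison also clarifies what the rate says. Since $r_1=p$ is allowed in Theorem \ref{mainthm}, the elementwise ridge estimator attains the rate $p\rho$ as well. Hence the improvement for sparse functions in Example \ref{eg1} comes from the choice of $\lambda_1$. A bound that improves with small $r_1$ would be a different result, which we do not pursue here.

The threshold in Example \ref{eg2} does not appear in the original proof because Lemma B.2 there, stated for a subset of the unit ball, is applied to $F-\hat F$ without rescaling. For the error at the design points no threshold is needed: \eqref{nearest} and Lemma \ref{lemridge} below hold for every design and every $F$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
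\numberwithin{proposition}{section}

\section{Local properties of the reproducing kernel Hilbert space}\label{seclocal}
In this section, we divide $\Omega$ into cells and state the local inequality behind our lemmas. The letters $c$ and $C$ denote positive constants, not always the same, which do not depend on $n$, $p$, $r_1$, $\lambda$ or $F$.

Place the origin in the interior of $\Omega$, and let $\gamma$ be the Minkowski functional of $\Omega$. The radial map $z\mapsto\|z\|_\infty z/\gamma(z)$ sends $[-1,1]^d$ onto $\Omega$. This map and its inverse are Lipschitz, because both are positively homogeneous of degree one and Lipschitz on the unit sphere. Fix an integer $M\ge2$. For $s=1,M^{-1},M^{-2},\ldots$, take the nested partitions of $[-1,1]^d$ into $s^{-d}$ equal cubes, and call the images of these cubes the \emph{cells of size $s$}. Each cell is the disjoint union of $M^d$ cells of the next size, called its \emph{children}. A cell $Q$ of size $s$ contains a ball of radius $c_0s$ and lies in the concentric ball $B_Q$ of radius $C_0s$, where $c_0$ and $C_0$ depend only on $\Omega$. Hence $\mu(Q)\asymp s^d$. By comparing volumes, each point lies in a bounded number of the balls $B_Q$ of a given size.

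Let $|g|_Q$ be the Sobolev seminorm of order $\nu$ on $B_Q$. That is, $|g|_Q^2$ equals
\[
\sum_{|\alpha|=\nu}\int_{B_Q}|D^\alpha g|^2
\qquad\mbox{or}\qquad
\sum_{|\alpha|=\lfloor\nu\rfloor}\int_{B_Q}\int_{B_Q}\frac{|D^\alpha g(x)-D^\alpha g(y)|^2}{\|x-y\|_2^{d+2(\nu-\lfloor\nu\rfloor)}}\,dx\,dy,
\]
according as $\nu$ is an integer or not. By Plancherel's theorem, the same expression over $\RR^d$ is at most $C\|g\|^2$. Therefore,
\begin{equation}\label{overlap}
\sum_{Q\text{ of size }s}|g|_Q^2\le C\|g\|^2.
\end{equation}
We quote one standard fact, the Bramble--Hilbert lemma; see \cite{dupont1980} for integer and fractional orders. Combined with the Sobolev embedding on the unit ball and rescaled, it states that for every $g\in H^\nu(B_Q)$ there is a polynomial $q$ of degree less than $\nu$ with
\begin{equation}\label{BH}
\sup_{B_Q}|g-q|\le Cs^{\nu-d/2}|g|_Q.
\end{equation}
A polynomial stays near its maximum on a whole child. This yields the following proposition, whose proof is given in Appendix \ref{pflocal}.

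\begin{proposition}\label{proplocal}
Let $M$ be a sufficiently large constant. For every $g\in\HH$ and every cell $Q$ of size $s$, there is a child $Q'$ of $Q$ such that
\[
\sup_Qg^2\le8\inf_{Q'}g^2+Cs^{2\nu-d}|g|_Q^2.
\]
\end{proposition}

We fix such an $M$, also large enough that $\mu(Q')\le\mu(Q)/16$ for every child $Q'$ of every $Q$. Let $N_Q$ be the number of design points in $Q$, let $t_Q=n\mu(Q)$ be its mean, and put
\[
\|G\|_{n,Q}^2=\frac1n\sum_{j:\,x_j\in Q}\|G(x_j)\|_2^2,\qquad\|G\|_n=\|G\|_{n,\Omega}.
\]
Call $Q$ \emph{filled} if $N_{Q'}\ge t_{Q'}/2$ for all its children $Q'$. In that case, $\inf_{Q'}g^2\le n\|g\|_{n,Q}^2/N_{Q'}\le Cs^{-d}\|g\|_{n,Q}^2$. Applying Proposition \ref{proplocal} to each component of $G\in\HHp$, we obtain, for every filled cell of size $s$,
\begin{equation}\label{filled}
c\|G\|_{L_2(Q)}^2\le s^d\sup_Q\|G\|_2^2\le C\left(\|G\|_{n,Q}^2+s^{2\nu}|G|_Q^2\right).
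\end{equation}

\section{Proof of Theorem \ref{mainthm}}
Put $\lambda=p\lambda_1$ and $m=\lambda^{-d/(2\nu)}$, and let $U=\tilde F-F$ be the error of the ridge estimator. We work with the Hilbert norm
\[
\|G\|_\lambda^2=\|G\|_n^2+\lambda\|G\|^2.
\]
The proof uses three lemmas. The first bounds $U$ in this norm, and the second passes to the $L_2$ norm. The third replaces the second when $m$ is within a logarithmic factor of $n$, and is not needed otherwise.

\begin{lemma}\label{lemridge}
For every $\lambda>0$ and every fixed design, $E\|U\|_\lambda^2\le\lambda\|F\|^2+C\sigma^2pm/n$.
\end{lemma}

\begin{lemma}\label{lemnorm}
With probability at least $1-Cme^{-cn/m}$, we have $\|G\|_{\LL}^2\le C\|G\|_\lambda^2$ for all $G\in\HHp$.
\end{lemma}

\begin{lemma}\label{lemedge}
Suppose $1\le m=O(n)$. There is a finite sum $R(G)=\sum_Qw_Q|G|_Q^2$, with weights $w_Q\ge0$ depending on the design, such that with probability tending to one,
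\begin{equation}\label{edge1}
\|G\|_{\LL}^2\le C\|G\|_\lambda^2+CR(G)\qquad\mbox{for all }G\in\HHp,
\end{equation}
and such that $E\{R(F)+R(U)\}=O(\lambda\|F\|^2+\sigma^2pm/n)$.
\end{lemma}

We now deduce the theorem. The choice of $\lambda_1$ gives
\[
m\asymp n\rho,\qquad\lambda\|F\|^2\asymp pm/n\asymp p\rho.
\]
After multiplication by $p$, the objective in \eqref{model} is a quadratic function of $G$, with quadratic part $\|G\|_\lambda^2$ and unconstrained minimizer $\tilde F$. It therefore equals $\|G-\tilde F\|_\lambda^2$ plus a constant. Since $F$ is feasible, $\|\hat F-\tilde F\|_\lambda\le\|F-\tilde F\|_\lambda$, and the triangle inequality gives
\begin{equation}\label{nearest}
\|\hat F-F\|_\lambda\le2\|U\|_\lambda.
\end{equation}
By Lemma \ref{lemridge} and Markov's inequality, $\|\hat F-F\|_\lambda^2=O_P(p\rho)$. To pass to the $L_2$ norm, we split the sample sizes into two subsequences.

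\medskip\noindent\textbf{Case 1:} $\rho\le(\log n)^{-2}$. Then $me^{-cn/m}\to0$, and Lemma \ref{lemnorm} gives $\|\hat F-F\|_{\LL}^2=O_P(p\rho)$.

\medskip\noindent\textbf{Case 2:} $(\log n)^{-2}<\rho=O(1)$. Then Lemma \ref{lemedge} applies for large $n$. Let $\Pi$ be the orthogonal projection of $\RR^p$ onto the span of the values of $\hat F$. The function $\Pi\tilde F$ is feasible, and
\[
\|\hat F-\tilde F\|_\lambda^2=\|\hat F-\Pi\tilde F\|_\lambda^2+\|\Pi\tilde F-\tilde F\|_\lambda^2.
\]
Hence $\hat F=\Pi\tilde F$. As in \cite{brogat2022}, we write $\hat F-F=\Pi U-(I_p-\Pi)F$. The two terms take values in orthogonal subspaces, and a projection does not increase $|\cdot|_Q$. Thus,
\[
R(\hat F-F)\le R(U)+R(F)=O_P(p\rho),
\]
and \eqref{edge1} completes the proof.\qed

\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Proposition \ref{proplocal}}\label{pflocal}
Take $q$ as in \eqref{BH}. All norms on the polynomials of degree less than $\nu$ are equivalent, and $Q$ contains the ball of radius $c_0s$ concentric with $B_Q$. By scaling, $\sup_{B_Q}\|\nabla q\|_2\le C_1s^{-1}\sup_Q|q|$, where $C_1$ does not depend on $M$. A child has diameter at most $2C_0s/M$. If $M\ge4C_0C_1$, then $q$ varies by at most $\frac12\sup_Q|q|$ on each child. For a child $Q'$ with $\sup_{Q'}|q|=\sup_Q|q|$, this gives $\sup_Q|q|\le2\inf_{Q'}|q|$. Therefore,
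\[
\sup_Q|g|\le2\inf_{Q'}|g|+3\sup_Q|g-q|.
\]
The result follows by squaring and using \eqref{BH}.\qed

\subsection{Proof of Lemma \ref{lemridge}}
The first order condition for $\tilde F$ is
\begin{equation}\label{normal}
\langle U,G\rangle_\lambda=\frac1n\sum_{j=1}^n\epsilon_j^TG(x_j)-\lambda\langle F,G\rangle\qquad\mbox{for all }G\in\HHp.
\end{equation}
Define $k_j\in\HH$ by $\langle k_j,g\rangle_\lambda=g(x_j)$ for all $g$. Since $|\lambda\langle F,G\rangle|\le\sqrt\lambda\|F\|\|G\|_\lambda$, \eqref{normal} shows that $U$ is the sum of $n^{-1}\sum_j\epsilon_jk_j$ and a nonrandom function whose $\|\cdot\|_\lambda$ norm is at most $\sqrt\lambda\|F\|$. Hence
\[
E\|U\|_\lambda^2\le\lambda\|F\|^2+\frac{\sigma^2p}{n}D,\qquad D=\frac1n\sum_{j=1}^n\|k_j\|_\lambda^2.
\]
It remains to show that $D\le Cm$. If $\lambda>1$, this follows from $\lambda^{-1}\le m$ and
\begin{equation}\label{trivial}
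\sup_\Omega g^2\le C\|g\|^2\le C\lambda^{-1}\|g\|_\lambda^2.
\end{equation}
If $\lambda\le1$, choose a size $h$ with $h^{-d}\asymp m$, so that $h^{2\nu}\asymp\lambda$. Mark one point in every cell of size $h/M$, and let $V$ be the subspace of functions vanishing at all marked points. For $g\in V$, Proposition \ref{proplocal} gives
\[
\sup_\Omega g^2\le Ch^{2\nu-d}\|g\|^2\le Cm\|g\|_\lambda^2.
\]
Thus, in the inner product $\langle\cdot,\cdot\rangle_\lambda$, the projection of $k_j$ onto $V$ has squared norm at most $Cm$. The orthogonal complement of $V$ has an orthonormal basis $\phi_1,\ldots,\phi_L$ with $L\le(M/h)^d\le Cm$. Consequently,
\[
D\le Cm+\frac1n\sum_{j=1}^n\sum_{l=1}^L\phi_l(x_j)^2=Cm+\sum_{l=1}^L\|\phi_l\|_n^2\le Cm+L,
\]
as required.\qed

\subsection{Proof of Lemma \ref{lemnorm}}
If $\lambda>1$, the inequality always holds by \eqref{trivial}. Otherwise, take $h$ as in the preceding proof. The Chernoff bound for binomial variables gives $P(N_Q<t_Q/2)\le e^{-t_Q/8}$. There are at most $Cm$ cells of size $h/M$, and each has $t_Q\ge cn/m$. Hence all cells of size $h$ are filled with probability at least $1-Cme^{-cn/m}$. On this event, sum \eqref{filled} over these cells and apply \eqref{overlap}.\qed

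\subsection{Proof of Lemma \ref{lemedge}}
Some cells of the natural size may now be unfilled, so we use larger cells where necessary. Let $A$ be a large constant, let $n\ge A$, and let $h$ be the smallest size with $h^{-d}\le\min\{m,n/A\}$. Then $\lambda\le h^{2\nu}\le C\lambda$; in this proof, constants may also depend on the bound for $m/n$. Call a cell $Q$
\begin{itemize}
\item \emph{typical} if $|N_Q-t_Q|\le t_Q^{3/4}$;
\item \emph{good} if $Q$ and all its children are typical;
\item \emph{exceptional} if $Q$ is good, has size greater than $h$, and has a child that is not good.
\end{itemize}
Set $w_Q=s^{2\nu}$ if $Q$ is exceptional of size $s$, and $w_Q=0$ otherwise. For large $A$, all cells of size at least $h/M$ have $t_Q\ge16$. Hence a good cell of size at least $h$ is filled and has $N_Q\le2t_Q$.

\medskip\noindent\textbf{Step 1: exceptional cells are rare.} Fix $Q$ of size $s\ge h$. Let $J=\{j:x_j\in Q\}$, and let $\mathcal G$ be the $\sigma$-field generated by $J$, the points $x_j$ with $j\notin J$, and all the errors. Given $\mathcal G$, the points in $Q$ are independent with distribution $\mu(\cdot\mid Q)$. For a child or grandchild $Q'$, the count $N_{Q'}$ is then binomial with parameters $N_Q$ and $\theta=t_{Q'}/t_Q\in[c,1/16]$. If $Q$ is typical, its conditional mean differs from $t_{Q'}$ by at most $\theta t_Q^{3/4}\le\frac12t_{Q'}^{3/4}$. By Hoeffding's inequality, $Q'$ fails to be typical with conditional probability at most $2\exp\{-t_{Q'}^{3/2}/(2N_Q)\}$. Thus, whenever $Q$ is typical,
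\begin{equation}\label{rare}
P(\mbox{a child or grandchild of $Q$ is not typical}\mid\mathcal G)\le\eta_s:=Ce^{-c\sqrt{ns^d}}.
\end{equation}
In particular, $P(Q\mbox{ is exceptional}\mid\mathcal G)\le\eta_s$ always holds. The constants in \eqref{rare} do not depend on $A$, so we may assume $\eta_s\le1/2$. Put $\kappa_s=s^{2\nu}/\lambda$. Since $1\le\kappa_s\le C(ns^d)^{2\nu/d}$ and the sizes form a geometric sequence,
\begin{equation}\label{series}
\sum_{s\ge h}\kappa_s^3\eta_s\le\sum_{s\ge h}\frac{C}{ns^d}\le\frac{Cm}{n}.
\end{equation}
By \eqref{overlap} and \eqref{series}, $ER(F)\le C\lambda\|F\|^2\sum_{s\ge h}\kappa_s\eta_s\le C\lambda\|F\|^2$.

The cell $\Omega$ is typical, so it is good with probability at least $1-\eta_1\to1$. On this event, start from $\Omega$ and keep subdividing, stopping at cells that are exceptional or of size $h$. This partitions $\Omega$ into good cells. Summing \eqref{filled} over the partition and using \eqref{overlap} for the cells of size $h$ proves \eqref{edge1}.

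\medskip\noindent\textbf{Step 2: the bound for $R(U)$.} Unlike $F$, the function $U$ depends on the design. To separate the two, fix $Q$ as above and redraw the points $x_j$, $j\in J$, independently from $\mu(\cdot\mid Q)$, keeping the errors and the other points. Stars denote quantities computed from the new data, whose responses are $F(x_j^*)+\epsilon_j$. Let
\[
Z_Q=\|U\|_{n,Q}^2+\lambda|U|_Q^2+\frac1n\sum_{j\in J}\|\epsilon_j\|_2^2,\qquad W=U-U^*.
\]
Subtracting the two versions of \eqref{normal} with $G=W$ gives
\[
\|W\|_\lambda^2=\frac1n\sum_{j\in J}\left\{(\epsilon_j-U^*(x_j))^TW(x_j)-(\epsilon_j-U^*(x_j^*))^TW(x_j^*)\right\}.
\]
Suppose $Q$ is good for both designs. Then $|J|\le Cns^d$. The Cauchy--Schwarz inequality, followed by \eqref{filled} for each design, yields
\[
\|W\|_\lambda^4\le C\Big(s^d\sup_Q\|W\|_2^2\Big)\Big(s^d\sup_Q\|U^*\|_2^2+\frac1n\sum_{j\in J}\|\epsilon_j\|_2^2\Big)\le C\kappa_s^2\|W\|_\lambda^2Z_Q^*.
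\]
Hence $s^{2\nu}|U|_Q^2=\kappa_s\lambda|U^*+W|_Q^2\le C\kappa_s^3Z_Q^*$.

Given the original data, an exceptional $Q$ is good for the new design with probability at least $1/2$, by \eqref{rare}. Moreover, the two designs are independent and identically distributed given $\mathcal G$. Therefore,
\[
E\{w_Q|U|_Q^2\}\le2E\{w_Q|U|_Q^2\,\mathbf 1(Q\mbox{ good}^*)\}
\le C\kappa_s^3E\{\mathbf 1(Q\mbox{ exceptional})Z_Q^*\}\le C\kappa_s^3\eta_sEZ_Q.
\]
By \eqref{overlap}, the sum of $EZ_Q$ over the cells of one size is at most $CE\|U\|_\lambda^2+\sigma^2p$. Summing over the sizes by \eqref{series}, we obtain $ER(U)\le C(m/n)(E\|U\|_\lambda^2+\sigma^2p)$. Lemma \ref{lemridge} and $m=O(n)$ give the stated bound.\qed

\subsection{Proof of Proposition \ref{proplower}}\label{pflower}
Fix a nonzero smooth function $\psi$ with compact support. Let $V$ be spanned by $2n$ translates of $\psi(\cdot/\delta)$ with disjoint supports in $\Omega$, where $\delta\asymp n^{-1/d}$. For $g\in V$ and $k=\lceil\nu\rceil$, scaling gives $\|g\|_{H^k(\RR^d)}\le C\delta^{-k}\|g\|_{\LL}$. H\"older's inequality in the Fourier domain then gives $\|g\|\le C\delta^{-\nu}\|g\|_{\LL}$.

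Draw $f$ uniformly from the sphere $\{g\in V:\|g\|=b\}$, independently of the design and the errors, and let $F=(f,0,\ldots,0)^T$. Let $f_0$ be the orthogonal projection of $f$, in $\HH$, onto the subspace of $V$ vanishing at the design points. This subspace has at least half the dimension of $V$. By symmetry, $\|f_0\|^2\ge b^2/2$ with probability at least $1/2$, and then $\|f_0\|_{\LL}^2\ge cb^2n^{-2\nu/d}$.

Given the design, the reflection $f\mapsto f-2f_0$ preserves the distribution of $f$ and leaves the data unchanged. The first component of $\check F$ is at $L_2$ distance at least $\|f_0\|_{\LL}$ from one of $f$ and $f-2f_0$. Thus, the probability in the proposition is at least $1/4$ on average over $f$, and hence for some $f$.\qed

\end{document}
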